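\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathrm{E}}
\def\F{\mathcal{F}}
\def\R{\mathcal{R}}
\def\D{\mathcal{D}}
\begin{document}
\title{The Number of Classes Needed for Almost Parametric\\ Density Estimation from Grouped Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A sample of size $n$ from an analytic density on an interval is reported as frequencies in $N$ classes of equal width. We find how the minimax risk of density estimation depends on $n$ and $N$. There is a sharp threshold $N_*$, an explicit multiple of $(\log n)^2/\log\log n$. Above it, grouping costs nothing, even in the leading constant of the risk. With $\gamma N_*$ classes, $\gamma<1$, the risk is $(\log n)^{1/\gamma+o(1)}/n$. The maximum Bernstein likelihood estimate attains both bounds. When $N$ is proportional to $\log n$ the risk is $n^{-\alpha+o(1)}$, and the exponent $\alpha<1$ is computed. The same calculation gives the exact exponents in the Platte--Trefethen--Kuijlaars theorem on approximation from equally spaced values. With its degree chosen by AIC, the Bernstein estimate has an almost parametric rate whenever any estimate does.

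\section{Introduction}
Measurements of a continuous variable are often published only as a frequency table, usually with classes of a common width. The effect of grouping has long been studied for parametric likelihood \citep{Li50} and for kernel estimates \citep{Ha82}. A basic question is how many classes the table must have if the density is to be estimated as well as from the raw data.

\citet{Gu16,Gu17} proposed maximizing the likelihood over Bernstein polynomials with nonnegative coefficients, a sieve studied earlier by \citet{Gh01}. The aim was an {\em almost parametric} rate, that is, a mean integrated squared error (MISE) of order $1/n$ up to a power of $\log n$. For grouped data, \citet{Gu17} states the rate $(\log n)^2/n$ for densities with $2k$ derivatives, using somewhat more than $\sqrt n$ classes. Such a bound cannot hold uniformly over a ball of $C^{(2k)}[0,1]$, where the minimax rate for raw data is $n^{-4k/(4k+1)}$ \citep[see][]{Ts09}, and we do not use it.

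The natural setting for almost parametric rates is a class of analytic functions. For ungrouped observations the optimal rate is then $\log n/n$, and exact constants are known in several models \citep{GLT96,GT98,Ib01}. To our knowledge the corresponding problem for grouped data has not been solved.

The difficulty is related to the Runge phenomenon. \citet{CR92} showed that a polynomial of degree $k$ which is bounded by one at $N$ equally spaced points can be exponentially large in $k^2/N$ between them. \citet{Ra96,Ra07} explained this growth by a constrained equilibrium problem and showed that it occurs only near the endpoints \citep[see also][]{DS97}. \citet{PTK11} deduced that every method which recovers analytic functions exponentially fast from equally spaced values is exponentially ill-conditioned. \citet{APS19} treated other nodes, and \citet{DT19} analyzed noisy values in the stable range, where $k$ is at most of order $\sqrt N$. These results suggest that about $(\log n)^2$ classes are enough. However, the exponents in the impossibility theorem are not sharp, so it yields neither the critical number of classes nor the risk below that number.

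In this paper we determine both. Suppose that the density is analytic and bounded in the Bernstein ellipse with parameter $\rho$, and put $K=\log n/(2\log\rho)$. If $N/\log n\to\infty$, we show that $n$ times the minimax risk is
$$\{1+o(1)\}K+\exp[\{1+o(1)\}K^2/N].$$
The first term is the value for raw data, and the second is the price of grouping. They cross at $N_*=K^2/\log K$. The maximum Bernstein likelihood estimate attains this bound, so it is fully efficient with far fewer than $\sqrt n$ classes. If $N$ is of order $\log n$, a power of $n$ is lost, and we compute that power.

Section~\ref{s2} describes the model and gives a sharp inequality for grouped polynomials. Section~\ref{s3} contains the rates of convergence, and Section~\ref{s4} treats a data-based choice of the degree. All proofs are in the Appendix.

\section{Likelihood for Grouped Data and the Effect of Grouping}\label{s2}
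\subsection{The model and the risk}
Fix $\rho>1$ and $0<\delta<1<M$. Let $E_\rho=\{(2+z+z^{-1})/4:1\le|z|<\rho\}$, an open ellipse with foci $0$ and $1$. Let $\F=\F(\rho,\delta,M)$ be the class of densities $f\ge\delta$ on $[0,1]$ which extend analytically to $E_\rho$ with $|f|\le M$. Every positive analytic density on $[0,1]$ belongs to such a class.

Let $x_1,\ldots,x_n$ be a sample from $f\in\F$, and let $0=t_0<\cdots<t_N=1$. We observe only the numbers $n_i$ of observations in the classes $I_i=(t_{i-1},t_i]$. Following \citet{Gu17}, we use the weighted MISE
$$\R(\hat f,f)=\E\int_0^1\frac{\{\hat f(t)-f(t)\}^2}{f(t)}\,dt .$$
The ordinary MISE lies between $\delta\R$ and $M\R$. For equal classes, $t_i=i/N$, define
$$R(n,N)=\inf_{\hat f}\sup_{f\in\F}\R(\hat f,f),$$
where $\hat f$ ranges over all functions of $(n_1,\ldots,n_N)$. The minimax risk for raw data is denoted by $R(n,\infty)$.

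Let $\beta_{mj}(t)=(m+1)\binom mj t^j(1-t)^{m-j}$. The Bernstein polynomial model $\D_m$ is the convex hull of $\beta_{m0},\ldots,\beta_{mm}$. A {\em maximum Bernstein likelihood estimate} (MBLE) $\tilde f_m$ is any maximizer over $g\in\D_m$ of
$$\ell_G(g)=\sum_{i=1}^Nn_i\log\int_{I_i}g(t)\,dt .$$

The letters $C,c$ denote positive constants which depend at most on $\rho,\delta,M$ and may change from line to line. Limits are taken as $n\to\infty$, with $N$ depending on $n$, and are uniform over $\F$.

\subsection{Grouped polynomials}
Let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the $L_2$ and uniform norms on $[0,1]$. Let $\Pi_k$ be the polynomials of degree at most $k$, and $\Pi_k^0$ those among them with integral zero. The {\em grouping operator} $\Gamma$ replaces a function on each class by its average over that class. For raw data $\Gamma$ is the identity. The factor by which grouping can hide a polynomial is
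$$\kappa_k=\sup_{0\ne p\in\Pi_k^0}\|p\|^2/\|\Gamma p\|^2 .$$

\begin{lemma}\label{amp}
For $N$ equal classes and $1\le k<N/2$,
$$\kappa_k\le C\exp\{k(k+1)/(N-k)\}.$$
If also $\tau=k(k+1)/N\ge2$, then $\kappa_k\ge c\,\tau^{-3}e^{\tau}$.
\end{lemma}

This is an $L_2$ form of the Coppersmith--Rivlin inequality for class averages, with the exact exponent when $k=o(N)$. It is essential below that the bounds contain no separate power of $k$ or $N$, because such a factor would move the threshold.

\section{Rate of Convergence of the Density Estimate}\label{s3}
\subsection{More than logarithmically many classes}
Put
$$K=\frac{\log n}{2\log\rho},\qquad T=\frac{K^2}{N},\qquad
\lambda_{mk}=\prod_{i=1}^k\frac{m+1-i}{m+1+i}\quad(0\le k\le m).$$
Let $k_0=\lceil K\rceil$, $b=\lceil(\log K)^2\rceil$ and $d=k_0+b$. We use the degree
\begin{equation}\label{deg}
m_n=\min\{m\ge d:\lambda_{md}\ge\rho^{-2d}\}.
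\end{equation}
It is of order $\log n$ and depends only on $n$ and $\rho$.

\begin{theorem}\label{main}
We have $R(n,\infty)\sim K/n$. Suppose that the classes are equal and $N/\log n\to\infty$. Then for every $\epsilon\in(0,1)$ and all large $n$,
$$\max\{(1-\epsilon)K,\,e^{(1-\epsilon)T}\}\le nR(n,N)\le n\sup_{f\in\F}\R(\tilde f_{m_n},f)\le(1+\epsilon)K+e^{(1+\epsilon)T}.$$
\end{theorem}

\subsection{Logarithmically many classes}
When $N$ is of order $\log n$, the answer involves the conformal geometry of the ellipse. Let $\psi$ map the strip $|\mathrm{Im}\,s|<\pi/2$ conformally onto $E_\rho$, with $\psi(0)=1/2$ and $\psi'(0)>0$. Put $a=\psi^{-1}(1)$ and $q=\psi'$. By symmetry, $q$ is an even positive probability density on $[-a,a]$. For $0<r\le a$ and real $s$, define
\begin{align*}
\omega_r(s)&=(\sinh^2r-\sinh^2s)^{-1/2}\ \text{ for }|s|<r,\quad\text{and }0\text{ otherwise},\\
V_r(s)&=\pi\int_{\max(r,|s|)}^\infty(\sinh^2u-\sinh^2r)^{-1/2}du,\\
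\nu(r)&=\frac{\sinh2r}{\pi}\Big\{q(a)\omega_a(r)-\int_r^aq'(u)\omega_u(r)\,du\Big\}.
\end{align*}
For $0\le r\le a$, put
$$A(r)=\int_r^aV_u(0)\nu(u)\,du,\qquad B(r)=\int_r^aV_u(a)\nu(u)\,du .$$
We show in the Appendix that $A$ and $B$ are finite, continuous and strictly decreasing, with $0<B<A$ on $[0,a)$.

\begin{theorem}\label{power}
Let $n,N\ge2$, and let $r$ be the smallest number in $[0,a]$ with $2NA(r)\le\log n$. Then
\begin{equation}\label{two}
N^{-C}e^{-2NB(r)}\le R(n,N)\le N^{C}e^{-2NB(r)} .
\end{equation}
In particular, if $N/\log n\to\sigma\in[0,\infty)$, then $R(n,N)=n^{-\alpha(\sigma)+o(1)}$, where
$$\alpha(\sigma)=\begin{cases}2\sigma B(0),&\text{if }2\sigma A(0)\le1,\\
B(r_\sigma)/A(r_\sigma)\ \text{ with }2\sigma A(r_\sigma)=1,&\text{if }2\sigma A(0)>1.\end{cases}$$
We have $\alpha(\sigma)<1$ for every $\sigma$, and $\alpha(\sigma)\to1$ as $\sigma\to\infty$.
\end{theorem}

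In the first case the exponent is the same as if the class probabilities were known exactly. In the second case the sampling error also matters. The estimate used in the proof then keeps all classes near the endpoints and merges some of those in the middle.

Theorems~\ref{main} and~\ref{power}, applied along subsequences, answer the question raised in the Introduction.

\begin{corollary}\label{cor}
For equal classes, put
$$N_*=\frac{K^2}{\log K}\sim\frac{(\log n)^2}{4(\log\rho)^2\log\log n}.$$
\begin{itemize}
\item[(i)] If $\liminf N/N_*>1$, then $R(n,N)/R(n,\infty)\to1$.
\item[(ii)] If $N/N_*\to\gamma\in(0,1]$, then $R(n,N)=(\log n)^{1/\gamma+o(1)}/n$.
\item[(iii)] $R(n,N)\le(\log n)^{O(1)}/n$ if and only if $\liminf N/N_*>0$.
\item[(iv)] $R(n,N)=n^{-1+o(1)}$ if and only if $N/\log n\to\infty$.
\end{itemize}
In each case the upper bound is attained by the MBLE of degree $m_n$.
\end{corollary}

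For example, the rate $(\log n)^2/n$ is attainable for $\gamma>1/2$ and unattainable for $\gamma<1/2$.

Behind Theorem~\ref{power} lies a deterministic result. Let $\Phi$ be any map from $\mathbb R^{N+1}$ to $C[0,1]$, and let $\mathrm{cond}(\Phi)$ be its Lipschitz constant for the uniform norms. Let $\mathrm{err}(\Phi)$ be the supremum of $\|H-\Phi\{H(0),H(1/N),\ldots,H(1)\}\|_\infty$ over all $H$ which are real on $[0,1]$ and analytic with $|H|\le1$ in $E_\rho$.

\begin{theorem}\label{det}
There is a constant $C$ such that the following hold for all $N\ge2$ and $0\le r\le a$.
\begin{itemize}
\item[(i)] Some linear $\Phi$ has $\mathrm{err}(\Phi)\le N^Ce^{-NB(r)}$ and $\mathrm{cond}(\Phi)\le N^Ce^{N\{A(r)-B(r)\}}$.
\item[(ii)] Every $\Phi$ with $\mathrm{err}(\Phi)\le N^{-C}e^{-NB(r)}$ has $\mathrm{cond}(\Phi)\ge N^{-C}e^{N\{A(r)-B(r)\}}$.
\end{itemize}
\end{theorem}

Thus the curve $r\mapsto(B(r),A(r)-B(r))$ is the exact trade-off between exponential accuracy and exponential ill-conditioning, whose existence was shown by \citet{PTK11}.

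\subsection{Classes of unequal width}
The need for $N_*$ classes disappears if the classes are made narrower near the endpoints.

\begin{theorem}\label{arc}
If $t_i=\sin^2\{\pi i/(2N)\}$ and $N/\log n\to\infty$, then $\sup_{f\in\F}\R(\tilde f_{m_n},f)\sim K/n$. For every choice of $N$ classes, the minimax risk is at least $cN^{-2}\rho^{-2N}$.
\end{theorem}

By the second assertion, no table with at most $(1-\epsilon)K$ classes allows an almost parametric rate.

\section{Model Degree Selection}\label{s4}
The degree (\ref{deg}) requires knowledge of $\rho$. \citet{Gu16} chose the degree by a change-point method and asked for a criterion of AIC or BIC type. For analytic densities the ordinary AIC can be used. Let $\hat m$ maximize $\ell_G(\tilde f_m)-m$ over
$$1\le m\le\bar m=\big\lfloor(\log n)^{3/4}\min\{N,(\log n)^2\}^{1/4}\big\rfloor .$$
This rule involves none of $\rho$, $\delta$ and $M$.

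\begin{theorem}\label{aic}
Suppose that the classes are equal and $N/\log n\to\infty$. Then for every $(\rho,\delta,M)$ and all large $n$,
$$\sup_{f\in\F}\R(\tilde f_{\hat m},f)\le C\,\frac{\log n}{n}\exp\Big\{\frac{C(\log n)^2}{N}\Big\}.$$
For the classes of Theorem~\ref{arc}, the bound holds without the exponential factor.
\end{theorem}

By Corollary~\ref{cor}, $\tilde f_{\hat m}$ has the rate $(\log n)^{O(1)}/n$, or the rate $n^{-1+o(1)}$, whenever any estimate has it. It has the optimal rate $\log n/n$ as soon as $N\ge c(\log n)^2$.

\section{Concluding Remarks}
For analytic densities, the Bernstein polynomial model does give an almost parametric rate from grouped data, and it needs asymptotically no more equal classes than the best possible method. Below $N_*$ classes, every estimate loses accuracy.

Three questions are not settled here. The exact constants of Theorem~\ref{main} are proved for the degree (\ref{deg}), and not for a data-based degree. When $N$ is of order $\log n$, our optimal estimate is based on rational interpolation, and we do not know whether an MBLE attains the exponent $\alpha$. We also make no claim about the change-point choice of the degree.

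\appendix
\section{Proofs}
\subsection{Classical facts}
Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$, with $L_k(0)=\|L_k\|_\infty=\sqrt{2k+1}$. Let $S_k$ be the orthogonal projection onto $\Pi_k$. For $p\in\Pi_k$ we use the following standard inequalities \citep[see][]{MMR94}:
\begin{gather}
\|p\|_\infty\le(k+1)\|p\|,\qquad \sup_{E_\rho}|p|\le\rho^k\|p\|_\infty,\label{p1}\\
\|p'\|_\infty\le2k^2\|p\|_\infty,\qquad \sqrt{t(1-t)}\,|p'(t)|\le k\|p\|_\infty,\label{p2}\\
\|p'\|\le Ck^2\|p\|,\qquad \int_0^1t(1-t)p'(t)^2dt\le k(k+1)\|p\|^2.\label{p3}
\end{gather}
We also use Poincar\'e's inequality, $\int_{I_i}(p-\Gamma p)^2\le|I_i|^2\int_{I_i}p'^2$.

By Bernstein's theorem \citep[Theorem 8.2]{Tr13}, every $f\in\F$ is within $2M\rho^{-k}/(\rho-1)$ of $\Pi_k$ in the uniform norm. Hence $f=\sum_k\theta_kL_k$ satisfies, for $k\ge1$,
\begin{equation}\label{app}
|\theta_k|+\|f-S_kf\|\le C\rho^{-k},\qquad\|f-S_kf\|_\infty\le C\sqrt k\,\rho^{-k}.
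\end{equation}

We need the Hahn polynomials with parameters $(0,0,m)$ \citep[Section 9.5]{KLS10}. For $k,l\le m$ they satisfy
\begin{gather}
Q_k(j;m)=\sum_{r=0}^k(-1)^r\binom kr\binom{k+r}{r}\binom jr\Big/\binom mr,\label{hahn}\\
\frac1{m+1}\sum_{j=0}^mQ_k(j;m)Q_l(j;m)=\frac{I(k=l)}{(2k+1)\lambda_{mk}}.\label{orth}
\end{gather}
Let $\Delta$ be the forward difference and $(x)_r$ the rising factorial. Then $\Delta^rQ_k$ is a multiple of the Hahn polynomial of degree $k-r$ with parameters $(r,r,m-r)$. These polynomials are orthogonal for the weight $\pi_r(j)=(j+1)_r(m-j-r+1)_r$ on $0\le j\le m-r$. Their difference equation, summed by parts, gives
$$\sum_j\pi_{r+1}(j)\{\Delta^{r+1}Q_k(j)\}^2=(k-r)(k+r+1)\sum_j\pi_r(j)\{\Delta^rQ_k(j)\}^2 .$$
Since $(k-r)(k+r+1)\le k(k+1)$, every $y\in\Pi_k$ satisfies
\begin{equation}\label{diff}
\sum_{j=0}^{m-r}\pi_r(j)\{\Delta^ry(j)\}^2\le\{k(k+1)\}^r\sum_{j=0}^my(j)^2,\qquad 0\le r\le k .
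\end{equation}

Write $g\in\Pi_m$ as $g=\sum_jc_j\beta_{mj}/(m+1)$, and call the $c_j$ its Bernstein coefficients. Those of $t^r$ are $\binom jr/\binom mr$. By (\ref{hahn}), those of $L_k$ are therefore $\sqrt{2k+1}\,Q_k(j;m)$ \citep[see also][]{Fa00}. So (\ref{orth}) gives
\begin{equation}\label{pars}
\frac1{m+1}\sum_{j=0}^mc_j^2=\sum_{k=0}^m\frac1{\lambda_{mk}}\Big(\int_0^1gL_k\Big)^2 .
\end{equation}

Finally, suppose that $1+h\in\F$ and $n\|\Gamma h\|^2\le1$. The Kullback--Leibler divergence of the law of the counts under $1+h$ from that under the uniform density is at most $n\|\Gamma h\|^2\le1$. The two-point bound \citep[Theorem 2.2]{Ts09} then shows that
\begin{equation}\label{lecam}
\text{the minimax risk is at least }c\|h\|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{amp}}
\begin{proof}
For $p\in\Pi_k$, the class average $y(j)=N\int_{j/N}^{(j+1)/N}p$ is a polynomial in $j$ of the same degree, and $\|\Gamma p\|^2=N^{-1}\sum_{j=0}^{N-1}y(j)^2$. Newton's formula gives $N\int_{j/N}^{(j+x)/N}p=\sum_{r\le k}\binom{x}{r+1}\Delta^ry(j)$. Differentiating, we get
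\begin{equation}\label{newton}
p\Big(\frac{j+x}N\Big)=\sum_{r=0}^ka_r(x)\Delta^ry(j),\qquad
a_r(x)=\frac{(-1)^r}{r+1}\frac{d}{dx}\Big\{x\prod_{i=1}^r\Big(1-\frac xi\Big)\Big\}.
\end{equation}

{\em Upper bound.} For $0\le x\le1$ we have $|a_r(x)|\le(1+\sum_{i\le r}1/i)/(r+1)$, which is square summable in $r$. So $p^2\le C\sum_r\{\Delta^ry(j)\}^2$ on $I_{j+1}$.

Take $m=N-1$ in (\ref{diff}). The weight $\pi_r$ is log-concave and symmetric, so its minimum is $\pi_r(0)\ge r!\,(N-k)^r$. Summing over $0\le j\le N-1-k$ gives
$$\int_0^{1-k/N}p^2\le C\sum_{r=0}^k\frac1{r!}\Big\{\frac{k(k+1)}{N-k}\Big\}^r\|\Gamma p\|^2 .$$
The same bound holds for $p(1-t)$. Since $k<N/2$, the upper bound follows.

{\em Lower bound.} Let $P_l$ be the polynomial of degree $l$ whose class averages are $Q_l(j;N-1)$, and write $\lambda_l=\lambda_{N-1,l}$. Then $P_1,\ldots,P_k$ span $\Pi_k^0$. The $\Gamma P_l$ are orthogonal, with $\|\Gamma P_l\|^{-2}=(2l+1)\lambda_l$. By (\ref{newton}), (\ref{hahn}) and the Chu--Vandermonde identity,
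\begin{align*}
P_l(0)=\sum_{r=0}^l\frac{(-l)_r(l+1)_r}{(1-N)_r(r+1)!}
&=\frac N{l(l+1)}\Big\{\sum_{r=0}^{l+1}\frac{(-l-1)_r(l)_r}{(-N)_r\,r!}-1\Big\}\\
&=\frac N{l(l+1)}\Big\{\frac{(-N-l)_{l+1}}{(-N)_{l+1}}-1\Big\}=\frac{\lambda_l^{-1}-1}{\tau_l},
\end{align*}
where $\tau_l=l(l+1)/N$. Now $-\log\lambda_l=\sum_{i\le l}2\,\mathrm{artanh}(i/N)\ge\tau_l$, and $2l+1\ge N(\tau_l-\tau_{l-1})$. Since $\sinh(x)/x$ is increasing,
$$\sup_{p\in\Pi_k^0}\frac{p(0)^2}{\|\Gamma p\|^2}=\sum_{l=1}^k(2l+1)\lambda_lP_l(0)^2
\ge N\int_0^\tau\frac{4\sinh^2(x/2)}{x^2}\,dx\ge\frac{cNe^\tau}{\tau^2}.$$
By (\ref{p1}), $\|p\|^2\ge p(0)^2/(k+1)^2\ge p(0)^2/(2N\tau)$. This gives the lower bound.
\end{proof}

\subsection{Three lemmas on the Bernstein likelihood}
In this subsection $m=m_n$, $k_1=\min(m,d+b)$ and $f^*=S_{k_0}f$. Since $-\log\lambda_{ld}\le d(d+1)/(l+1-d)$ for $l\ge d$, we have $m\le CK$. Also $k_0\sim k_1\sim K$. By (\ref{app}),
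\begin{equation}\label{bias}
\|f-f^*\|^2\le C/n,\qquad\|f-f^*\|_\infty^2\le CK/n .
\end{equation}
The first lemma says that, at the scale $n^{-1/2}$, the model leaves the Legendre coefficients up to $k_0$ free and suppresses those beyond $k_1$.

\begin{lemma}\label{model}
There is $c_0>0$ such that the following hold for all large $n$ and all $f\in\F$.
\begin{itemize}
\item[(i)] If $p\in\Pi_{k_0}^0$ and $n\|p\|^2\le e^{c_0b}$, then $f^*+p\in\D_m$.
\item[(ii)] If $g\in\D_m$, then $\|g-S_{k_1}g\|^2\le1/(nK)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $c_0$ so that $k_0/(m+1)\ge2c_0$ for all large $n$. Note that $e^{-c_0b}$ tends to zero faster than any power of $1/K$.

(i) The second differences in $k$ of $-\log\lambda_{mk}=\sum_{i\le k}2\,\mathrm{artanh}\{i/(m+1)\}$ are at least $2/(m+1)$. Hence $-\log\lambda_{mk}+k(d-k)/(m+1)$ is convex on $0\le k\le d$. It vanishes at $0$ and is at most $2d\log\rho$ at $d$, so it is at most $2k\log\rho$. Therefore
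$$\lambda_{mk}^{-1}\le\rho^{2k}e^{-2c_0b},\qquad b\le k\le k_0 .$$
By (\ref{pars}) and (\ref{app}), the squared Bernstein coefficients of $f^*-S_bf$ are at most $CK^2e^{-2c_0b}$. Those of $p$ are at most $(m+1)\|p\|^2/\lambda_{mk_0}\le CKe^{-c_0b}$. Both bounds tend to zero.

It remains to treat $S_bf$. The Bernstein operator $\mathbb B_mg=\sum_jg(j/m)\beta_{mj}/(m+1)$ maps $\Pi_b$ into itself. On that space, (\ref{p2}) gives
$$\|\mathbb B_mg-g\|_\infty\le\|g''\|_\infty/(8m)\le b^4\|g\|_\infty/(2m)=o(1)\|g\|_\infty .$$
So $\mathbb B_m$ is invertible on $\Pi_b$, and the Bernstein coefficients of $S_bf$ are $(\mathbb B_m^{-1}S_bf)(j/m)=f(j/m)+o(1)$. Thus all Bernstein coefficients of $f^*+p$ are at least $\delta-o(1)$. Its integral is one, so it lies in $\D_m$.

(ii) We may assume that $m>d+b$. The minimality of $m$ then gives $\lambda_{m-1,d}<1/n$. Also
$$\frac{\lambda_{md}}{\lambda_{m-1,d}}=\frac{m(m+1)}{(m-d)(m+d+1)}\le m,\qquad
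\frac{\lambda_{m,d+b}}{\lambda_{md}}\le e^{-2bd/(m+1)}\le e^{-4c_0b}.$$
For $g\in\D_m$ the left side of (\ref{pars}) is at most $m+1$. Hence $\|g-S_{k_1}g\|^2\le(m+1)\lambda_{mk_1}\le CK^2e^{-4c_0b}/n$.
\end{proof}

In the next two lemmas the data are raw, or the classes are arbitrary with largest width tending to zero. Let $D$ be an integer such that $m\le D\le(\log n)^2$ and $\kappa_D=n^{o(1)}$. Put $g_0=\Gamma f^*$. By (\ref{bias}) and the boundedness of $f'$, we have $\Gamma f/g_0=1+O(\sqrt{K/n})$ and $f/g_0\to1$, uniformly on $[0,1]$.

Let $W_k=\Gamma\Pi_k^0$. Give $W_D$ the inner product $\langle v,w\rangle=\int vw/g_0$, with norm $\|\cdot\|_0$. Let $\mathbb P_n$ be the empirical measure. For $w\in W_D$ define
$$\Lambda(w)=\mathbb P_n\log(1+w/g_0),$$
with $\log x=-\infty$ for $x\le0$. This function is concave, and $n\Lambda\{\Gamma(g-f^*)\}=\ell_G(g)-\ell_G(f^*)$ for densities $g\in\Pi_D$. Define $\xi\in W_D$ by $\langle\xi,w\rangle=\mathbb P_n(w/g_0)$ for all $w\in W_D$, and let $\xi_k$ be its orthogonal projection onto $W_k$.

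\begin{lemma}\label{quad}
For every linear map $S$ from $W_D$ to a Hilbert space, and for $1\le k\le D$,
\begin{equation}\label{mom}
n\E\|S\xi\|^2\le\{1+o(1)\}\|S\|_{\rm HS}^2+C\|S\|_{\rm op}^2,\qquad n^2\E\|\xi_k\|_0^4\le Ck^2,
\end{equation}
where the norms of $S$ are the Hilbert--Schmidt and operator norms. There is an event $\Omega_n$ of probability $1-o(n^{-2})$ on which $\|\xi\|_0\le n^{-0.44}$ and
\begin{align}
\big|\Lambda(w)-\langle\xi,w\rangle+\tfrac12\|w\|_0^2\big|&\le1/n&&\text{if }\|w\|_0\le n^{-0.4},\label{lan}\\
\Lambda(w)&\le-n^{-0.8}/4&&\text{if }\|w\|_0\ge n^{-0.4}.\label{far}
\end{align}
\end{lemma}
\begin{proof}
Let $w\in W_D$ with $\|w\|_0=1$. By (\ref{p1}), $\|w\|_\infty\le C(D+1)\kappa_D^{1/2}=n^{o(1)}$. The function $w/g_0$ is unchanged by $\Gamma$, and $\int w=0$. So the variable $Y=(w/g_0)(x_1)$ satisfies
\begin{equation}\label{score}
|Y|\le n^{o(1)},\qquad|\E Y|=\Big|\int\frac{w\,\Gamma(f-f^*)}{g_0}\Big|\le\frac C{\sqrt n},\qquad\E Y^2=1+O(\sqrt{K/n}).
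\end{equation}
Thus $\|\E\xi\|_0^2\le C/n$, and the covariance operator of $\xi$ has norm at most $\{1+o(1)\}/n$. Also $\E\langle\xi,w\rangle^4\le C/n^2$. These facts imply (\ref{mom}).

Let $e_1,\ldots,e_D$ be an orthonormal basis of $W_D$. Let $\Omega_n$ be the event that all the numbers $|\mathbb P_n(e_i/g_0)|$ and $|\mathbb P_n(e_ie_j/g_0^2)-I(i=j)|$ are at most $n^{-0.45}$. Hoeffding's inequality and (\ref{score}) give its probability. On $\Omega_n$ we have $\|\xi\|_0\le\sqrt D\,n^{-0.45}$. By Taylor's formula, the left side of (\ref{lan}) is at most $Dn^{-1.25}+n^{-1.2+o(1)}$. This proves (\ref{lan}), and hence (\ref{far}) for $\|w\|_0=n^{-0.4}$. Concavity and $\Lambda(0)=0$ extend (\ref{far}) to larger $w$.
\end{proof}

\begin{lemma}\label{risk}
Assume $\kappa_m=n^{o(1)}$. Put $\kappa=\kappa_{k_1}$ and $\eta=\sum_{k\le k_1}\|L_k-\Gamma L_k\|^2$. Let $b'=b$ if $K^2\kappa\le e^{c_0b}$, and $b'=K$ otherwise. Then
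$$\{n\R(\tilde f_m,f)\}^{1/2}\le\{1+o(1)\}K^{1/2}+C\{\kappa(\eta+b')\}^{1/2}.$$
\end{lemma}
\begin{proof}
Take $D=m$, and let $\Gamma^{-1}$ be the inverse of $\Gamma:\Pi_m^0\to W_m$. Since $\tilde f_m\le m+1$, the loss is at most $(m+1)/\delta$. So the complement of $\Omega_n$ contributes $o(1/n)$ to the risk.

Write $\tilde f_m-f^*=u+v$, where $v=\tilde f_m-S_{k_1}\tilde f_m$ and $u\in\Pi_{k_1}^0$. By Lemma~\ref{model}(ii), $\|v\|^2\le1/(nK)$. Put $\tilde w=\Gamma u+\Gamma v$.

Let $\zeta=\xi_{k_0}$ if $n\|\Gamma^{-1}\xi_{k_0}\|^2\le e^{c_0b}$, and $\zeta=0$ otherwise. By Lemma~\ref{model}(i), both $f^*$ and $f^*+\Gamma^{-1}\zeta$ lie in $\D_m$. Hence $\Lambda(\tilde w)\ge\max\{0,\Lambda(\zeta)\}$. On $\Omega_n$, (\ref{far}) gives $\|\tilde w\|_0<n^{-0.4}$, and then (\ref{lan}) gives
$$\|\tilde w-\xi\|_0^2\le\|\zeta-\xi\|_0^2+4/n .$$
The vector $\xi-\xi_{k_1}$ is orthogonal to $\Gamma u$, $\zeta$ and $\xi_{k_1}$. Expanding both sides, we obtain
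\begin{equation}\label{proj}
\|\tilde w-\xi_{k_1}\|_0^2\le\|\xi_{k_1}-\xi_{k_0}\|_0^2+\|\xi_{k_0}-\zeta\|_0^2+2\|\Gamma v\|_0\|\xi\|_0+4/n .
\end{equation}

By (\ref{mom}), the first term on the right has mean at most $Cb/n$, the second at most $CK/n$, and the third at most $C/n$. The second term vanishes unless $Cn\kappa\|\xi_{k_0}\|_0^2>e^{c_0b}$. So its mean is also at most
$$Cn\kappa e^{-c_0b}\,\E\|\xi_{k_0}\|_0^4\le CK^2\kappa e^{-c_0b}/n .$$
Thus the right side of (\ref{proj}) has mean at most $Cb'/n$. Using $\|\Gamma v\|_0^2\le C/n$ and the definition of $\kappa$, we get
$$\E\{\|u-\Gamma^{-1}\xi_{k_1}\|^2I(\Omega_n)\}\le C\kappa b'/n .$$

Now decompose
$$\tilde f_m-f=\xi_{k_1}+(\mathrm{Id}-\Gamma)\Gamma^{-1}\xi_{k_1}+(u-\Gamma^{-1}\xi_{k_1})+(v+f^*-f).$$
By (\ref{mom}) and $f/g_0\to1$, we have $n\E\int\xi_{k_1}^2/f\le\{1+o(1)\}K$. The map $\xi\mapsto(\mathrm{Id}-\Gamma)\Gamma^{-1}\xi_{k_1}$ has squared Hilbert--Schmidt norm at most $C\kappa\eta$. So the second term has mean squared norm at most $C\kappa\eta/n$. The last term has squared norm at most $C/n$. Minkowski's inequality completes the proof.
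\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
{\em Upper bounds.} For raw data, $\kappa=1$ and $\eta=0$. Lemma~\ref{risk} then gives $nR(n,\infty)\le\{1+o(1)\}K$.

For equal classes, Lemma~\ref{amp} gives $\kappa_{m_n}\le Ce^{CT}=n^{o(1)}$ and $\kappa\le Ce^{\{1+o(1)\}T}$. The first and last classes each contribute at most $(2k+1)/N$ to $\|L_k-\Gamma L_k\|^2$. By Poincar\'e's inequality and (\ref{p2}), the other classes together contribute at most
$$\frac{k^2(2k+1)}{N^2}\int_{1/N}^{1-1/N}\frac{dt}{t(1-t)}\le\frac{Ck^3\log N}{N^2}.$$
Hence $\eta\le C(T+T^2\log N)\le C(1+T)^2\log K$. For the last step, note that $T^2\log N\le C$ when $N>K^3$.

If $b'=K$, then $T\ge c(\log K)^2$, so that $K=e^{o(T)}$. In all cases, therefore,
$$\kappa(\eta+b')\le C(1+T)^2(\log K)^2e^{\{1+o(1)\}T}.$$
This is $o(K)$ when $T\le\frac12\log K$, and it is $e^{\{1+o(1)\}T}$ otherwise. The upper bound follows from Lemma~\ref{risk} and the inequality $(x+y)^2\le(1+\epsilon/2)x^2+(1+2/\epsilon)y^2$.

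{\em Lower bounds.} Let $J=\lfloor(1-\epsilon/4)K\rfloor$, so that $\rho^Jn^{-1/2}\le n^{-\epsilon/8}$. By (\ref{p1}), polynomials $p\in\Pi_J^0$ with $\|p\|\le n^{-1/2+o(1)}$ tend to zero uniformly on $E_\rho$. For such $p$ we have $1+p\in\F$ when $n$ is large.

First take $p=\sum_{k=1}^J\theta_kL_k$. Give the $\theta_k$ independent cosine-squared priors on $[-K/\sqrt n,K/\sqrt n]$. Each prior has Fisher information $\pi^2n/K^2$. The raw sample has information $n\int L_k^2/(1+p)=\{1+o(1)\}n$ about $\theta_k$. By the van Trees inequality \citep{GL95}, the Bayes quadratic risk for $\theta_k$ is at least the reciprocal of the sum of the prior information and the mean sample information. Summing over $k$ and using Bessel's inequality, we get
$$nR(n,N)\ge nR(n,\infty)\ge\{1-o(1)\}J .$$
This proves the bound $(1-\epsilon)K$. Since $\epsilon$ is arbitrary, it also gives $R(n,\infty)\sim K/n$.

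The bound $e^{(1-\epsilon)T}$ is now needed only when $T>\frac12\log K$. Take $p\in\Pi_J^0$ with $\|\Gamma p\|^2=1/n$ and $\|p\|^2=\kappa_J/n$. Since $\kappa_J=n^{o(1)}$, we have $1+p\in\F$. By (\ref{lecam}) and Lemma~\ref{amp}, $nR(n,N)\ge c\kappa_J\ge c\tau^{-3}e^\tau$, where $\tau\sim(1-\epsilon/4)^2T$. This exceeds $e^{(1-\epsilon)T}$ for large $n$.
\end{proof}

\subsection{The constrained equilibrium measure}
For the strip $|\mathrm{Im}\,s|<\pi/2$, the Green function with a real pole $u$ is $G(s-u)$, where $G(s)=-\log|\tanh(s/2)|$. The next lemma solves a Green-potential version of the constrained problem of \citet{Ra96}. The idea of writing the solution as a mixture of equilibrium measures of nested intervals is taken from \citet{BR99}.

\begin{lemma}\label{eq}
The functions $A$ and $B$ have the properties stated in Section~\ref{s3}. For $0\le r\le a$, put
$$\mu_r(s)=\int_r^a\omega_u(s)\nu(u)\,du,\qquad U_r(s)=\int G(s-u)\mu_r(u)\,du .$$
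Then $0\le\mu_r\le q$, and $\mu_r=q$ for $r<|s|<a$. On $[-a,a]$ we have $B(r)\le U_r\le A(r)$, with $U_r=A(r)$ on $[-r,r]$ and $U_r(a)=B(r)$.
\end{lemma}
\begin{proof}
We first show that $q$ is nonincreasing on $[0,a]$. Let $0\le s<s'$. Choose $\theta\in(0,1)$ such that $\theta\psi(s')+(1-\theta)\psi(-s')=\psi(s)$. Because $E_\rho$ is convex,
$$z\mapsto\psi^{-1}\{\theta\psi(s'+z)+(1-\theta)\psi(-s'+z)\}-s$$
maps the strip into itself and fixes $0$. Its derivative at $0$ is $q(s')/q(s)$, which is at most one by Schwarz's lemma. It follows that $\nu>0$ on $(0,a)$.

For $|s|<v$, the substitution $x=\sinh^2u$ gives $\int_{|s|}^v\omega_u(s)\omega_v(u)\sinh2u\,du=\pi$. By Tonelli's theorem, $\mu_0(s)=q(a)-\int_{|s|}^aq'=q(s)$ for $|s|<a$. The assertions about $\mu_r$ follow, since $\omega_u(s)=0$ for $u\le|s|$.

Next we show that $V_u$ is the potential of $\omega_u$. In the strip, $\sinh^2z-\sinh^2u$ vanishes only at $\pm u$. So it has an odd analytic square root off $[-u,u]$ which is positive on $(u,\infty)$. Consider
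$$\pi\,\mathrm{Re}\int_s^{+\infty}(\sinh^2z-\sinh^2u)^{-1/2}dz .$$
The integrand is purely imaginary on the slit and on the boundary of the strip. Hence this function is single-valued, even, continuous, and harmonic off the slit. It vanishes on the boundary and at $\pm\infty$, and it equals $V_u$ on the real line. Its normal derivative, taken away from the slit, is $-\pi\omega_u$ on each side. So its distributional Laplacian is $-2\pi\omega_u(s)\,ds$, as is that of the Green potential of $\omega_u$. By the maximum principle the two functions coincide.

Thus $U_r(s)=\int_r^aV_u(s)\nu(u)\,du$. In particular, $A(0)=\int_{-a}^aG(u)q(u)\,du<\infty$. All remaining assertions hold because $V_u$ is positive, constant on $[-u,u]$, and strictly decreasing in $|s|$ outside that interval.
\end{proof}

\subsection{Proof of Theorem \ref{det}}
\begin{proof}
We use Blaschke products, as is classical in optimal recovery \citep{FM80}. The function $\phi(t)=\tanh\{\psi^{-1}(t)/2\}$ maps $E_\rho$ conformally onto the unit disc. Let $s_j=\psi^{-1}(j/N)$ and $z_j=\phi(j/N)$. Then $\int_{s_{j-1}}^{s_j}q=1/N$, and $2c_1/N\le s_j-s_{j-1}\le C/N$ for some $c_1>0$. No constant below depends on $r$.

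{\em Choice of nodes.} Put $X(s)=N\int_{-a}^s\mu_r$. Its increment over $[s_{j-1},s_j]$ is at most one, with equality if that interval misses $(-r,r)$. Let $Z$ consist of the $j\ge1$ with $\lfloor X(s_j)\rfloor>\lfloor X(s_{j-1})\rfloor$, together with all $j$ such that $|s_j|\ge r$. The second requirement adds at most two indices. So $\#\{j\in Z:s_j\le s\}$ differs from $X(s)$ by at most $4$.

The truncated kernel $G_N=\min\{G,G(c_1/N)\}$ has maximum and total variation $O(\log N)$, and $\int_{\mathbb R}(G-G_N)=O(N^{-1}\log N)$. Integration by parts therefore gives
\begin{equation}\label{disc}
\sum_{j\in Z}G_N(s-s_j)=NU_r(s)+O(\log N),\qquad|s|\le a .
\end{equation}

{\em The Blaschke product.} Let $\Theta(z)=\prod_{j\in Z}(z-z_j)/(1-z_jz)$. At $z=\tanh(s/2)$, its $j$th factor has modulus $e^{-G(s-s_j)}$. Since $G\ge G_N$, (\ref{disc}) gives
\begin{equation}\label{b1}
|\Theta(z)|+\max_{j\in Z}\Big|\frac{\Theta(z)}{z-z_j}\Big|\le N^Ce^{-NU_r(s)}\le N^Ce^{-NB(r)},\qquad|s|\le a .
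\end{equation}
Since $G=G_N$ outside $(-c_1/N,c_1/N)$, it also gives
\begin{equation}\label{b2}
|\Theta'(z_j)|\ge N^{-C}e^{-NU_r(s_j)}\ge N^{-C}e^{-NA(r)},\qquad j\in Z .
\end{equation}
For the same reason, $|\Theta(z)|\ge N^{-C}e^{-NU_r(s)}$ at $s=(s_{N-1}+s_N)/2$. Because $\mu_r\le q$, we have $U_r(s)=U_r(a)+O(N^{-1}\log N)$ at this point.

The function $H_0=\Theta\circ\phi$ vanishes at $j/N$ whenever $|s_j|\ge r$. At the other nodes $U_r(s_j)=A(r)$. Thus
\begin{equation}\label{b3}
\|H_0\|_\infty\ge N^{-C}e^{-NB(r)},\qquad\max_j|H_0(j/N)|\le N^Ce^{-NA(r)} .
\end{equation}

(i) Let $H$ be analytic with $|H|\le1$ in $E_\rho$. Let $t\in[0,1]$ and $z=\phi(t)$. Apply the residue theorem to $H\{\phi^{-1}(\zeta)\}/\{\Theta(\zeta)(\zeta-z)\}$ on circles whose radii tend to one. On these circles $|\Theta|\to1$, while $z$ stays in a fixed compact subset of the disc. We get
$$\Big|H(t)-\sum_{j\in Z}H(j/N)\frac{\Theta(z)}{\Theta'(z_j)(z-z_j)}\Big|\le C|\Theta(z)| .$$
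The sum defines a linear map $\Phi$. The bounds on its error and norm follow from (\ref{b1}) and (\ref{b2}).

(ii) The images under $\Phi$ of the data of $H_0$ and of the zero function differ by at least $\|H_0\|_\infty-2\,\mathrm{err}(\Phi)$. The assertion follows from (\ref{b3}) if the constant in the theorem is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{power}}
\begin{proof}
{\em Upper bound.} The distribution function $F$ of $f\in\F$ is analytic and bounded by $C$ in $E_\rho$. The counts determine the empirical distribution function at the points $j/N$, each value having variance at most $1/n$. Let $\hat F$ be the image of these values under the linear map of Theorem~\ref{det}(i). Since $e^{2NA(r)}\le n$,
$$\E\|\hat F-F\|_\infty^2\le C\,\mathrm{err}(\Phi)^2+2\,\mathrm{cond}(\Phi)^2(N+1)/n\le N^Ce^{-2NB(r)} .$$

Let $k=\lceil NB(0)/\log\rho\rceil$, and let $P$ be the best uniform approximation to $\hat F$ from $\Pi_{k+1}$. Our estimate is $P'$. Choose $p\in\Pi_k$ with $\|f-p\|_\infty\le C\rho^{-k}$, and put $P_0(t)=\int_0^tp$. Then
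$$\|P-P_0\|_\infty\le2\|\hat F-P_0\|_\infty\le2\|\hat F-F\|_\infty+C\rho^{-k}.$$
By (\ref{p2}), $\|P'-f\|_\infty\le CN^2\{\|\hat F-F\|_\infty+e^{-NB(0)}\}$. This gives the upper bound in (\ref{two}).

{\em Lower bound.} Let $h=N^{-C'}H_0'$, with $C'$ a large constant. Since $H_0(0)=H_0(1)=0$, we have $\int h=0$. The zeros of $\Theta$ lie in a fixed compact set, so $|\Theta'|\le CN$ in the disc. Also $\phi'$ is bounded on $E_\rho$, whose boundary is an analytic curve. Hence $1+h\in\F$ if $C'$ is large.

If $r=0$, then $H_0$ vanishes at all nodes, and $\Gamma h=0$. If $r>0$, then $e^{-NA(r)}=n^{-1/2}$, and (\ref{b3}) gives $|\Gamma h|\le n^{-1/2}$ for large $C'$. In both cases $\|h\|\ge N^{-C'}\|H_0\|_\infty$. The lower bound follows from (\ref{b3}) and (\ref{lecam}).

The formula for $\alpha$ follows from (\ref{two}) and the continuity and monotonicity of $A$ and $B$. We have $\alpha<1$ because $B<A$ on $[0,a)$. As $\sigma\to\infty$ we have $r_\sigma\to a$. Since $V_u(a)/V_u(0)\to1$ as $u\to a$, it follows that $\alpha(\sigma)\to1$.
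\end{proof}

\subsection{Proof of Theorem \ref{arc}}
\begin{proof}
For the stated classes, $|I_i|\le C\{\sqrt{t(1-t)}/N+1/N^2\}$ for all $t\in I_i$. By Poincar\'e's inequality and (\ref{p3}),
\begin{equation}\label{cheb}
\|p-\Gamma p\|^2\le C(k/N)^2\|p\|^2,\qquad p\in\Pi_k,\ k\le N .
\end{equation}
Hence $\kappa_{m_n}\to1$ and $\eta=o(K)$. Lemma~\ref{risk} and $R(n,\infty)\sim K/n$ give the first assertion.

For any $N$ classes there is a nonzero $p\in\Pi_N$ with $\Gamma p=0$, by a dimension count. Scale it so that $\|p\|_\infty=\min(1-\delta,M-1)\rho^{-N}$. By (\ref{p1}), $1+p\in\F$ and $\|p\|\ge\|p\|_\infty/(N+1)$. Now apply (\ref{lecam}).
\end{proof}

\subsection{Proof of Theorem \ref{aic}}
\begin{proof}
We have $\bar m/\log n\to\infty$, $\bar m=o(N)$ and $\bar m^2/N=o(\log n)$. By Lemma~\ref{amp} or (\ref{cheb}), Lemma~\ref{quad} applies with $D=\bar m$. Moreover $\kappa_k\le Ce^{k/400}$ for all $k\le\bar m$ when $n$ is large. As before, the complement of $\Omega_n$ is negligible.

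Put $Y_k=n\|\xi_k\|_0^2$, $\hat w=\Gamma(\tilde f_{\hat m}-f^*)$ and $\hat k=\max(\hat m,m_n)$. Then $\hat w\in W_{\hat k}$. Since $f^*\in\D_{m_n}$, the definition of $\hat m$ gives $n\Lambda(\hat w)\ge\hat m-m_n$. On $\Omega_n$, (\ref{far}) and (\ref{lan}) show that $x=\sqrt n\|\hat w\|_0$ satisfies
$$xY_{\hat k}^{1/2}-x^2/2\ge\hat m-m_n-1 .$$
With $m'=4(m_n+1)$, it follows that
\begin{equation}\label{sel}
x^2\le4Y_{\hat k}+m',\qquad\text{and}\qquad Y_{\hat m}\ge3\hat m/2\ \text{ if }\hat m>m' .
\end{equation}

We use the inequality of \citet{Bo02}. Let $S$ be the supremum of $\sum_ig(x_i)$ over a separable class of centered functions with $|g|\le\beta$ and variance at most $v$. Then, for $y>0$,
$$P\{S\ge\E S+\sqrt{2y(nv+2\beta\E S)}+\beta y/3\}\le e^{-y}.$$
By (\ref{score}), this applies to $S=n\|\xi_k-\E\xi_k\|_0$ with $\beta=n^{o(1)}$, $v=1+o(1)$ and $\E S\le\sqrt{nkv}$. Take $y=k/100$, and recall that $\|\E\xi\|_0^2\le C/n$. Since $1+\sqrt{0.02}<\sqrt{3/2}$, we obtain $P(Y_k\ge3k/2)\le e^{-k/100}$ for $m'<k\le\bar m$ and large $n$.

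By (\ref{sel}), (\ref{mom}) and the Cauchy--Schwarz inequality,
$$n\E\{\|\tilde f_{\hat m}-f^*\|^2I(\Omega_n)\}\le C\kappa_{m'}m'+C\sum_{m'<k\le\bar m}\kappa_k\,k\,e^{-k/200}\le C\kappa_{m'}\log n .$$
For equal classes $\kappa_{m'}\le Ce^{CT}$, and for the classes of Theorem~\ref{arc} we have $\kappa_{m'}\to1$. Together with (\ref{bias}), this proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Adcock et al.(2019)]{APS19} Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. {\em IMA J. Numer. Anal.} 39, 1360--1390.
\bibitem[Bousquet(2002)]{Bo02} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\em C. R. Math. Acad. Sci. Paris} 334, 495--500.
\bibitem[Buyarov and Rakhmanov(1999)]{BR99} Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. {\em Sb. Math.} 190, 791--802.
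\bibitem[Coppersmith and Rivlin(1992)]{CR92} Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. {\em SIAM J. Math. Anal.} 23, 970--983.
\bibitem[Demanet and Townsend(2019)]{DT19} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. {\em Found. Comput. Math.} 19, 297--331.
\bibitem[Dragnev and Saff(1997)]{DS97} Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. {\em J. Anal. Math.} 72, 223--259.
\bibitem[Farouki(2000)]{Fa00} Farouki, R. T. (2000). Legendre--Bernstein basis transformations. {\em J. Comput. Appl. Math.} 119, 145--160.
\bibitem[Fisher and Micchelli(1980)]{FM80} Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. {\em Duke Math. J.} 47, 789--801.
\bibitem[Ghosal(2001)]{Gh01} Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. {\em Ann. Statist.} 29, 1264--1280.
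\bibitem[Gill and Levit(1995)]{GL95} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1, 59--79.
\bibitem[Golubev et al.(1996)]{GLT96} Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. {\em Bernoulli} 2, 167--181.
\bibitem[Guan(2016)]{Gu16} Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. {\em J. Nonparametr. Stat.} 28, 250--271. arXiv:1404.7084.
\bibitem[Guan(2017)]{Gu17} Guan, Z. (2017). Bernstein polynomial model for grouped continuous data. {\em J. Nonparametr. Stat.} 29, 831--848. arXiv:1506.06330.
\bibitem[Guerre and Tsybakov(1998)]{GT98} Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. {\em Probab. Theory Related Fields} 112, 33--51.
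\bibitem[Hall(1982)]{Ha82} Hall, P. (1982). The influence of rounding errors on some nonparametric estimators of a density and its derivatives. {\em SIAM J. Appl. Math.} 42, 390--399.
\bibitem[Ibragimov(2001)]{Ib01} Ibragimov, I. (2001). Estimation of analytic functions. In {\em State of the Art in Probability and Statistics}, IMS Lecture Notes 36, 359--383.
\bibitem[Koekoek et al.(2010)]{KLS10} Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). {\em Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer.
\bibitem[Lindley(1950)]{Li50} Lindley, D. V. (1950). Grouping corrections and maximum likelihood equations. {\em Proc. Cambridge Philos. Soc.} 46, 106--110.
\bibitem[Milovanovi\'c et al.(1994)]{MMR94} Milovanovi\'c, G. V., Mitrinovi\'c, D. S. and Rassias, T. M. (1994). {\em Topics in Polynomials: Extremal Problems, Inequalities, Zeros}. World Scientific.
\bibitem[Platte et al.(2011)]{PTK11} Platte, R. B., Trefethen, L. N. and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. {\em SIAM Rev.} 53, 308--318.
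\bibitem[Rakhmanov(1996)]{Ra96} Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. {\em Sb. Math.} 187, 1213--1228.
\bibitem[Rakhmanov(2007)]{Ra07} Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. {\em Ann. of Math.} 165, 55--88.
\bibitem[Trefethen(2013)]{Tr13} Trefethen, L. N. (2013). {\em Approximation Theory and Approximation Practice}. SIAM.
\bibitem[Tsybakov(2009)]{Ts09} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}
\end{document}
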